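\documentclass[a4paper,11pt,reqno]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\def\pf{\noindent{\bf Proof.  }}
\def\qed{\hfill$\Box$\medskip}
\def\C{\mathbb C}
\begin{document}
\title{\bf Global stable perturbations and the Moore--Penrose inverse of closed operators on Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $T$ be a densely defined closed operator between complex Hilbert spaces and let $\delta T$ be $T$--bounded. Let $\Lambda\ni0$ be a plane continuum on which $T_\lambda=T+\lambda\delta T$ is closed. We prove that the Moore--Penrose inverses $T_\lambda^\dag$ are uniformly bounded on $\Lambda$ if and only if $T$ has one bounded generalized inverse $T^+$ such that, for all $\lambda\in\Lambda$, $T_\lambda$ is a stable perturbation of $T$ and $I+\lambda\delta TT^+$ is invertible. No smallness, Fredholm or separability assumption is made. If $\Lambda$ does not separate the plane, the associated projections have bounds independent of the dimension. For a disc we find their optimal bound up to a quadratic factor. The corresponding existence statement is false on Banach spaces.
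\end{abstract}

\section{Introduction}

The perturbation theory of a generalized inverse $T^+$ rests on two conditions:
\begin{equation}\label{stab}
I+\delta TT^+\ \text{is invertible},\qquad R(T+\delta T)\cap\ker T^+=\{0\}.
\end{equation}
The second one defines the stable perturbations of Chen and Xue \cite{CX}. Together they make $T^+(I+\delta TT^+)^{-1}$ a generalized inverse of $T+\delta T$. Du and Xue \cite{DX} treated closed $T$ and $T$--bounded $\delta T$ by means of the graph inner product. Assuming \eqref{stab} with $T^+=T^\dag$, they studied the expression and the norm of $(T+\delta T)^\dag$.

For large perturbations, \eqref{stab} can fail although the problem itself stays well posed. The row $T+\lambda\delta T=(1-\lambda,\ \lambda)$ is surjective for all $\lambda$, but $I+\lambda\delta TT^\dag=1-\lambda$ vanishes at $\lambda=1$. In this example $T^+=(1,1)^t$ repairs the defect for all $\lambda$ at once. This raises two questions. Can one choice of $T^+$ always follow the perturbation for as long as the Moore--Penrose inverse stays bounded? How large must such a $T^+$ be?

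The first question asks for a generalized resolvent of the pencil $T+\lambda\delta T$, and two cases of it are known. For $\delta T=I$, generalized resolvents exist near compact connected sets of regular points of an operator on a separable Hilbert space; see Apostol and Clancey \cite{AC}, \cite[Proposition 9.17]{AFHV}, and Badea and Mbekhta \cite{BM1}. For general $\delta T$, Badea and Mbekhta \cite{BM2} obtained them when the pencil is Fredholm, removing one dimension at a time. Without the Fredholm assumption, Huang and Gao \cite{HG} gave local criteria. Golovanov \cite{Go} recently showed that compactness of the parameter set cannot be dropped, even for $\delta T=I$; his paper also describes recent work on $T-\lambda I$ in Banach spaces. For surjective pencils on a disc, the question is the stabilization problem of control theory (cf.\ \cite{Z}).

In this paper we answer the first question affirmatively for all $T$--bounded $\delta T$, all Hilbert spaces and all continua $\Lambda\ni0$ on which the perturbed operators are closed (Theorem \ref{main}). We answer the second one when $\C\setminus\Lambda$ is connected (Theorem \ref{bounds}). The projections determined by $T^+$ are then bounded in terms of $\Lambda$ and the relative size $\kappa$ of $\delta T$ alone, which is a nontrivial statement even for matrices. For the unit disc the best bound lies between $e^{\kappa^2/2}$ and $\sqrt e\,(1+\kappa^2)e^{\kappa^2/2}$. Unlike the Fredholm theorem of \cite{BM2}, our theorem has no analogue on Banach spaces (Remark \ref{banach}). The applications concern least squares problems, the stability radius and spectrum assignment.

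The main device is a change of inner product which enlarges the set of allowed parameters by a reflection in a circle. Finitely many reflections reach any continuum with connected complement. For the other continua we split off an elementary pencil of infinite multiplicity.

\section{Preliminaries}

All spaces are complex. Unless stated otherwise they are Hilbert spaces of arbitrary dimension. We write $P_M$ for the orthogonal projection onto $M$ and $\dotplus$ for a direct sum of closed subspaces. A \emph{continuum} is a compact connected subset of $\C$ with more than one point. It is \emph{full} if its complement is connected.

Let $T\in C(H,K)$, that is, let $T$ be densely defined and closed. As in \cite{DX}, $D_T$ is the Hilbert space $D(T)$ with $\|x\|_T^2=\|x\|^2+\|Tx\|^2$. The $T$--bounded operators on $D(T)$ form the space $B(D_T,K)$. A \emph{generalized inverse} of $T$ is an operator $T^+\in B(K,H)$ with $R(T^+)\subset D(T)$, $TT^+T=T$ and $T^+TT^+=T^+$. By the closed graph theorem, $T^+\in B(K,D_T)$.

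It is therefore natural to begin with bounded pencils
$$T_\lambda=T+\lambda S,\qquad T,S\in B(E,F),\qquad N_\lambda=\ker T_\lambda .$$
If $R(T_\mu)$ is closed, then $I-P_{N_\mu}=T_\mu^\dag T_\mu$, so
\begin{equation}\label{gap}
\|(I-P_{N_\mu})P_{N_\lambda}\|\le|\lambda-\mu|\,\|T_\mu^\dag S\|.
\end{equation}
Let $U$ be the open set on which $T_\lambda$ is surjective. On $U$ the operators $T_\lambda^\dag=T_\lambda^*(T_\lambda T_\lambda^*)^{-1}$ and $P_{N_\lambda}$ are continuous, and $\dim N_\lambda$ is locally constant.

\begin{definition}\rm
For a closed subspace $M\subset E$, put
$$\rho(M)=\{\lambda: T_\lambda|_M\colon M\to F\ \text{is bijective}\}=\{\lambda\in U:E=M\dotplus N_\lambda\}.$$
This set is open. The projection $\Pi_\lambda$ onto $N_\lambda$ along $M$ is continuous on it. A \emph{symmetry} of the pencil is a pair of unitaries $(u,v)$ with $vT=Tu$ and $vS=Su$. We call $M$ \emph{invariant} if $uM=M$ for every symmetry.
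\end{definition}

We use three known results.

\begin{lemma}\label{douglas}{\rm\cite{D}}
Let $A,B$ be bounded operators into the same Hilbert space. Then $BB^*\le c^2AA^*$ if and only if $B=AY$ with $\|Y\|\le c$.
\end{lemma}

\begin{lemma}\label{allan}{\rm\cite{Al,Sh}}
A holomorphic $B(E,F)$--valued function on a plane domain, all of whose values are surjective, has a holomorphic right inverse.
\end{lemma}

\begin{lemma}\label{fred}{\rm\cite[Theorems 3.5 and 4.1]{BM2}}
Suppose that $T_\lambda$ is Fredholm with constant nullity on a domain $\Omega$. If $\Omega'$ is a bounded domain with $\overline{\Omega'}\subset\Omega$, then the spaces $N_\lambda$, $\lambda\in\Omega'$, have a common closed complement.
\end{lemma}

The next lemma is also standard \cite{CX}.

\begin{lemma}\label{std}
Let $T^+$ be a generalized inverse of $T\in B(E,F)$, and suppose that $W=I+\lambda ST^+$ is invertible. Put $G=T^+W^{-1}$. Then $Q=T_\lambda G$ is idempotent, $\ker Q=\ker T^+$ and $GQ=G$. Moreover, $QT_\lambda=T_\lambda$ if and only if $R(T_\lambda)\cap\ker T^+=\{0\}$. In that case $R(T_\lambda)=R(Q)$ is closed and $G$ is a generalized inverse of $T_\lambda$.
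\end{lemma}
\pf We have $T_\lambda T^+=WTT^+$, so $Q=WTT^+W^{-1}$. Also $W$ is the identity on $\ker T^+$. This gives the first assertions. The others follow because $R(Q)\subset R(T_\lambda)$ and $R((I-Q)T_\lambda)=R(T_\lambda)\cap\ker T^+$. \qed

\section{Common complements for surjective pencils}

In this section we construct $M$ such that $\rho(M)$ contains a given continuum in $U$. We start with an $L^2$ estimate of the kind used for the operator corona problem (cf.\ \cite{TW}). Let $H^2(E)$ be the $E$--valued Hardy space of the unit disc, and define $\mathbf T\colon H^2(E)\to H^2(F)$ by $(\mathbf Tg)(z)=T_zg(z)$. Vectors are identified with constant functions.

\begin{lemma}\label{L2}
Suppose that $T_\lambda$ is surjective and $\|T_\lambda^\dag S\|\le\kappa$ for $|\lambda|\le1$. Then $\mathbf T$ is surjective. For every $x\in E$ there is $g$ with $\mathbf Tg=Sx$ and
$$\|g\|^2\le\kappa^2(1+\kappa^2)e^{1+\kappa^2}\|x\|^2 .$$
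\end{lemma}
\pf Put $\alpha=1+\kappa^2$. Let $\nu$ be the rotation invariant probability measure on the closed disc for which $|z|^2$ is distributed as $\min(s,1)$, where $s\ge0$ has density $\alpha e^{-\alpha s}$. The moments $m_n=\int|z|^{2n}d\nu$ decrease, lie in $[e^{-\alpha},1]$, and satisfy
$$m_{n+1}=(n+1)\int_0^1t^ne^{-\alpha t}dt=\frac{n+1}{\alpha}(m_n-e^{-\alpha}).$$
The $L^2(\nu)$ norm on $H^2$ thus satisfies $e^{-\alpha}\|g\|^2\le\|g\|_\nu^2\le\|g\|^2$. In this proof adjoints refer to $\|\cdot\|_\nu$.

Multiplication $Z$ by $z$ is a weighted shift with $w_n^2=m_{n+1}/m_n=(n+1)\theta_n/\alpha$, where $\theta_n=1-e^{-\alpha}/m_n$ is a decreasing sequence in $[0,1]$. Hence $w_n^2-w_{n-1}^2\le1/\alpha$ (with $w_{-1}=0$), that is, $Z^*Z-ZZ^*\le1/\alpha$. Since $S=T_zT_z^\dag S$, we also have $\|S^*y\|\le\kappa\|T_z^*y\|$. Expanding $\mathbf T^*f=T^*f+Z^*S^*f$, we obtain
\begin{align*}
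\|\mathbf T^*f\|_\nu^2&=\int\|T_z^*f(z)\|^2d\nu-\big((Z^*Z-ZZ^*)S^*f,S^*f\big)_\nu\\
&\ge\Big(1-\frac{\kappa^2}{\alpha}\Big)\int\|T_z^*f(z)\|^2d\nu=\frac1\alpha\int\|T_z^*f(z)\|^2d\nu .
\end{align*}
The operators $T_z^*$ are uniformly bounded below, so $\mathbf T$ is surjective. Moreover $\|S^*f\|_\nu^2\le\alpha\kappa^2\|\mathbf T^*f\|_\nu^2$. Lemma \ref{douglas} gives $g$ with $\mathbf Tg=Sx$ and $\|g\|_\nu^2\le\alpha\kappa^2\|x\|^2$. \qed

The construction in the next lemma is the linear--quadratic regulator, and \eqref{ric} is its Riccati identity (cf.\ \cite{Z}). Part (2) controls the resulting subspace outside the disc.

\begin{lemma}\label{LQ}
Under the assumptions of Lemma \ref{L2}, there is an invariant subspace $M$ with the following properties.
\begin{enumerate}
\item[$(1)$] If $|\lambda|\le1$, then $\lambda\in\rho(M)$ and $\|\Pi_\lambda\|\le\sqrt e\,(1+\kappa^2)e^{\kappa^2/2}$.
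\item[$(2)$] Let $\lambda\in U$, $|\lambda|>1$ and $\lambda^*=1/\bar\lambda$. If $P_{N_{\lambda^*}}$ maps $N_\lambda$ bijectively onto $N_{\lambda^*}$, then $\lambda\in\rho(M)$.
\end{enumerate}
\end{lemma}
\pf We use the usual norm of $H^2$. For $y\in F$, put $g_y=\mathbf T^\dag y$ and $Gy=g_y(0)$. Then $TG=I$, so $M=R(G)$ is closed. It is invariant because $g_{vy}=ug_y$ for every symmetry. Define an equivalent inner product on $F$ by $(y,y')_*=(g_y,g_{y'})$.

Write $g_y=Gy+zh$. Then $\mathbf Th=-SGy$. For $n\in\ker\mathbf T$ we have $zn\in\ker\mathbf T$, and so $(h,n)=(g_y-Gy,zn)=0$. Therefore
\begin{equation}\label{rec}
g_y=Gy-zg_{SGy},\qquad\|y\|_*^2=\|Gy\|^2+\|SGy\|_*^2 .
\end{equation}
As $G$ is bounded below, $SG$ is a strict contraction for $\|\cdot\|_*$. Thus $T_\lambda G=I+\lambda SG$ is invertible for $|\lambda|\le1$, and the closed disc lies in $\rho(M)$.

For $x\in E$, put $Jx=x-zg_{Sx}-g_{Tx}$. Then $Jx\in\ker\mathbf T$, so $Jx$ is orthogonal to every $g_y$. By \eqref{rec}, $J$ vanishes on $M$. Taking inner products in $x-zg_{Sx}=Jx+g_{Tx}$ gives
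\begin{equation}\label{ric}
(Jx,Jx')=(x,x')+(Sx,Sx')_*-(Tx,Tx')_* .
\end{equation}
In particular,
\begin{equation}\label{pair}
(Jx,Jx')=(x,x')+(1-\lambda\bar\mu)(Sx,Sx')_*\qquad(x\in N_\lambda,\ x'\in N_\mu).
\end{equation}
For $|\lambda|\le1$ and $x\in E$ it follows that
$$\|\Pi_\lambda x\|^2\le\|J\Pi_\lambda x\|^2=\|Jx\|^2\le\|x\|^2+\|Sx\|_*^2 .$$
By Lemma \ref{L2}, the right side is at most $(1+\kappa^2)^2e^{1+\kappa^2}\|x\|^2$. This proves (1).

For (2), put $\mu=\lambda^*$. By \eqref{pair}, $J|_{N_\mu}$ is bounded below, so $W=(J|_{N_\mu})^*(J|_{N_\mu})$ is invertible on $N_\mu$. Since $\lambda\bar\mu=1$, \eqref{pair} also gives $(J\Pi_\mu x,Jx')=(x,x')$ for $x\in N_\lambda$ and $x'\in N_\mu$. In other words,
$$W\Pi_\mu|_{N_\lambda}=P_{N_\mu}|_{N_\lambda}.$$
Hence $\Pi_\mu$ maps $N_\lambda$ bijectively onto $N_\mu$. As $\ker\Pi_\mu=M$, we get $E=M\dotplus N_\lambda$. \qed

After an affine change of $\lambda$, Lemma \ref{LQ} applies to any closed disc in $U$, with $\lambda^*$ the reflection of $\lambda$ in its boundary circle. We call an open set $V\subset U$ \emph{admissible} if each compact subset of $V$ lies in $\rho(M)$ for some invariant $M$.

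\begin{lemma}\label{refl}
Let $V$ be admissible and let $D$ be an open disc with $\overline D\subset U$. If the reflection in $\partial D$ maps $V\setminus\overline D$ into $V$, then $V\cup D$ is admissible.
\end{lemma}
\pf Let $L\subset V\cup D$ be compact, and put $L_1=L\setminus D$. The set $L_2=L_1\cup L_1^*$ is a compact subset of $V$, so $L_2\subset\rho(M)$ for an invariant $M$. For $\lambda\in L_2$ the operator $k_\lambda=\Pi_\lambda|_{M^\perp}$ is an isomorphism of $M^\perp$ onto $N_\lambda$, and $P_{M^\perp}k_\lambda=I$. Choose $\varepsilon>0$ with $\varepsilon\max_{L_2}\|k_\lambda\|^2<1$, and give $E$ the equivalent inner product
$$(x,x')_\varepsilon=(P_{M^\perp}x,x')+\varepsilon(x,x').$$
Every symmetry preserves it. For $\lambda\in L_1$ and $a,b\in M^\perp$,
$$(k_\lambda a,k_{\lambda^*}b)_\varepsilon=\big((I+\varepsilon k_{\lambda^*}^*k_\lambda)a,b\big),$$
and $I+\varepsilon k_{\lambda^*}^*k_\lambda$ is invertible. So the projection onto $N_{\lambda^*}$ that is orthogonal for $(\cdot,\cdot)_\varepsilon$ maps $N_\lambda$ bijectively onto $N_{\lambda^*}$. Lemma \ref{LQ}, applied to $D$ and this inner product, gives an invariant $M'$ with $\overline D\cup L_1\subset\rho(M')$. \qed

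\begin{lemma}\label{grow}
Let $V$ be a bounded admissible domain with smooth boundary and $\overline V\subset U$. Then some open neighborhood of $\overline V$ is admissible.
\end{lemma}
\pf Let $n(p)$ be the outer unit normal at $p\in\partial V$. Choose a smooth function $\varphi$ with $V=\{\varphi<0\}$ and $\nabla\varphi=n$ on $\partial V$. Choose $r>0$ such that, for every $p$, the open disc of radius $2r$ centered at $p-2rn(p)$ lies in $V$. For $0<\eta<r$, let $D_p$ be the open disc with center $c_p=p-rn(p)$ and radius $r+\eta$. We take $\eta$ so small that $\overline{D_p}\subset U$ for all $p$.

Let $z\in D_p\setminus V$, and let $t$ be the component of $z-p$ along $n(p)$. Then $|z-p|^2+2rt<2r\eta+\eta^2$ and $|z-p|^2+4rt\ge0$. Hence
\begin{equation}\label{cap}
|z-p|<\delta:=(4r\eta+2\eta^2)^{1/2}\qquad(z\in D_p\setminus V).
\end{equation}

We claim that for small $\eta$, and for every union $V'$ of $V$ with some of the discs $D_q$, the reflection in any $\partial D_p$ maps $V'\setminus\overline{D_p}$ into $V'$. Let $\lambda\in V'\setminus\overline{D_p}$. We may assume $\lambda^*\notin V$. Then $|\lambda^*-p|<\delta$ by \eqref{cap}. Also $|\lambda^*-c_p|\ge r$, so
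$$|\lambda-\lambda^*|\le\frac{(r+\eta)^2}{r}-r\le3\eta .$$
The segment from $\lambda^*$ to $\lambda$ thus lies within $\delta+3\eta$ of $p$. Its direction is that of $\lambda^*-c_p$, which tends to $n(p)$ uniformly as $\eta\to0$. So for small $\eta$ the function $\varphi$ increases along this segment, and $\lambda\notin V$. Therefore $\lambda\in D_q\setminus V$ for one of the discs $D_q$ forming $V'$, and \eqref{cap} gives $|p-q|<2\delta+3\eta$. For small $\eta$ this implies $|c_p-c_q|<r$, so $c_p\in D_q$. Since $\lambda^*$ lies between $c_p$ and $\lambda$, we get $\lambda^*\in D_q\subset V'$. This proves the claim.

Finitely many discs $D_p$ cover $\partial V$. We add them to $V$ one at a time by Lemma \ref{refl}. \qed

\begin{proposition}\label{full}
Let $\Lambda\ni0$ be a full continuum and let $\kappa\ge0$. There is a constant $C(\Lambda,\kappa)$ with the following property. If $T_\lambda$ is surjective and $\|T_\lambda^\dag S\|\le\kappa$ on $\Lambda$, then there is $M$ with $\Lambda\subset\rho(M)$ and $\|\Pi_\lambda\|\le C(\Lambda,\kappa)$ on $\Lambda$.
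\end{proposition}
\pf We first show that $\Lambda\subset\rho(M)$ for an invariant $M$. Since $\Lambda$ is full, there is a bounded simply connected domain $\Omega$ with $\Lambda\subset\Omega\subset U$; take the inside of a level curve of the Riemann map of the exterior of $\Lambda$. Let $\psi$ map the unit disc conformally onto $\Omega$, and put $V_t=\psi(\{|z|<t\})$.

For small $t$ the set $V_t$ lies in $\rho(N_{\psi(0)}^\perp)$, so it is admissible. Let $t_0$ be the supremum of those $t<1$ for which $V_t$ is admissible. Then $V_{t_0}$ is admissible, because each of its compact subsets lies in some $V_t$ with $t<t_0$. If $t_0<1$, Lemma \ref{grow} makes $V_t$ admissible for some $t>t_0$, which is impossible. Thus $\Omega$ is admissible.

Now suppose that no constant $C(\Lambda,\kappa)$ exists. Then there are pencils $T_{n,\lambda}=T_n+\lambda S_n$ satisfying the assumptions such that every allowed subspace has $\max_\Lambda\|\Pi_\lambda\|\ge n$. Multiplication on the left by $(T_nT_n^*)^{-1/2}$ changes neither the kernels nor $T_{n,\lambda}^\dag S_n$. So we may assume $T_nT_n^*=I$. Then
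$$\|S_n\|=\|T_n^\dag S_n\|\le\kappa,\qquad\|T_{n,\lambda}^\dag\|=\|T_{n,\lambda}^\dag T_n\|\le1+|\lambda|\kappa\quad(\lambda\in\Lambda).$$
Hence the direct sum of these pencils is bounded, and it is surjective on $\Lambda$. By the first part it has an invariant $M$ with $\Lambda\subset\rho(M)$. Changing the sign of one summand is a symmetry, so $M=\bigoplus_nM_n$. The projections $\Pi_\lambda$ are then direct sums, and they are bounded on $\Lambda$ by continuity. This is a contradiction. \qed

We turn to continua that separate the plane. For a Hilbert space $Y$, let
$$L_\lambda\colon Y\oplus Y\to Y,\qquad L_\lambda(y_1,y_2)=y_1+\lambda y_2 .$$
The next proof combines an Eilenberg swindle with the linearization of a rational function, as in the design of dynamic compensators.

\begin{lemma}\label{dyn}
Let $T_\lambda$ be surjective on a continuum $\Lambda$. Suppose that $Y$ is infinite dimensional and $\dim N_\lambda\le\dim Y$ on $\Lambda$. Then the pencil $T_\lambda\oplus L_\lambda$ has a subspace $M$ with $\Lambda\subset\rho(M)$.
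\end{lemma}
\pf Let $\Omega$ be the component of $U$ containing $\Lambda$, and let $E_0$ be the closed span of the spaces $N_\lambda$, $\lambda\in\Omega$. A countable dense set of $\lambda$ gives the same span, so $\dim E_0\le\dim Y$. By Lemma \ref{allan}, $T_\lambda$ has a holomorphic right inverse $\Psi(\lambda)$ on $\Omega$. Then $q=q(\lambda)=(I-\Psi(\lambda)T_\lambda)|_{E_0}$ is a holomorphic idempotent on $E_0$ with range $N_\lambda$. On $Z=\ell^2(E_0)$ define
$$W(\lambda)(z_1,z_2,\dots)=\big((I-q)z_1,\ qz_1+(I-q)z_2,\ qz_2+(I-q)z_3,\dots\big),$$
and put $\iota x=(P_{E_0}x,0,0,\dots)$ for $x\in E$. The map
\begin{equation}\label{sw}
N_\lambda\oplus Z\to Z,\qquad(n,z)\mapsto\iota n+W(\lambda)z,
\end{equation}
is bijective. Its inverse is given by $n=qw_1$ and $z_j=(I-q)w_j+qw_{j+1}$, and is uniformly bounded on $\Lambda$. Riemann sums for the Cauchy integral approximate $W$ uniformly on $\Lambda$. So \eqref{sw} remains bijective on $\Lambda$ when $W(\lambda)$ is replaced by a suitable sum $\sum_{j=1}^m(\lambda-a_j)^{-1}W_j$ with $a_j\notin\Lambda$.

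Define $\Phi_0\colon E\to Z^m$ and $\Theta(\lambda)\colon Z^m\to Z^m$ by
$$\Phi_0x=(\iota x,0,\dots,0),\qquad
\Theta(\lambda)\zeta=\Big(\sum_{j=1}^mW_j\zeta_j,\ \big((\lambda-a_j)\zeta_j-(\lambda-a_1)\zeta_1\big)_{j=2}^m\Big).$$
For $\lambda\in\Lambda$, the map $(n,\zeta)\mapsto\Phi_0n+\Theta(\lambda)\zeta$ is a bijection of $N_\lambda\oplus Z^m$ onto $Z^m$. Indeed, take $z=(\lambda-a_1)\zeta_1$ and the last $m-1$ components of $\Theta(\lambda)\zeta$ as new variables. The map becomes triangular, with the modified map \eqref{sw} and the identity on the diagonal.

Replace $\Theta(\lambda)$ by $\Theta(\lambda)\oplus I_Y$, and identify $Z^m\oplus Y$ with $Y$. Since $\Theta$ is affine, we can write $\Theta(\lambda)=\Theta_0-\lambda\Theta_1$. The constant operator
$$\Phi(x,y_1,y_2)=\Phi_0x+\Theta_1y_1+\Theta_0y_2$$
maps $\ker(T_\lambda\oplus L_\lambda)=\{(n,-\lambda y,y):n\in N_\lambda,\ y\in Y\}$ bijectively onto $Y$ for every $\lambda\in\Lambda$. Take $M=\ker\Phi$. \qed

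\begin{proposition}\label{any}
If $T_\lambda$ is surjective on a continuum $\Lambda\ni0$, then $\Lambda\subset\rho(M)$ for some closed subspace $M$.
\end{proposition}
\pf \emph{Step 1.} Let $\delta>0$. By the spectral theorem, $N_0=N'\oplus N''$ orthogonally, where $\|Sx\|\ge\delta\|x\|$ on $N'$ and $\|S|_{N''}\|\le\delta$. For small $\delta$ the operator $T_\lambda(I-P_{N''})=T_\lambda-\lambda SP_{N''}$ is surjective on $\Lambda$. It suffices to find $M$ inside $E\ominus N''$, so we may assume that $S$ is bounded below on $N_0$. Since $T$ is bounded below on $N_0^\perp$, the norm $\|Tx\|+\|Sx\|$ is then equivalent to $\|x\|$. On $N_\lambda$ we have $Tx=-\lambda Sx$. So there is $c>0$ with
\begin{equation}\label{below}
\|Sx\|\ge c\|x\|\qquad(x\in N_\lambda,\ \lambda\in\Lambda).
\end{equation}
The cardinal $\aleph=\dim N_\lambda$ is constant on the component of $U$ containing $\Lambda$. If it is finite, Lemma \ref{fred} applies. Assume that it is infinite, and let $Y=\ell^2(\aleph)$.

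\emph{Step 2.} We construct $X\in B(Y,F)$ such that
\begin{equation}\label{onto}
X^*SN_\lambda=Y\qquad(\lambda\in\Lambda).
\end{equation}
The operator $A_\lambda=P_{N_\lambda}S^*$ is continuous on $\Lambda$. By \eqref{below}, $SN_\lambda$ is closed and has dimension $\aleph$, and $\|A_\lambda f\|\ge c\|f\|$ for $f\in SN_\lambda$. Choose $\lambda_1,\dots,\lambda_m\in\Lambda$ such that every $A_\lambda$, $\lambda\in\Lambda$, is within $c/2$ of some $A_{\lambda_j}$. Then choose a finite set $\Lambda'\subset\Lambda$ such that every such $A_\lambda$ is within $c/(4\sqrt m)$ of some $A_\mu$ with $\mu\in\Lambda'$.

Well order $\aleph\times\{1,\dots,m\}$ so that each element has fewer than $\aleph$ predecessors. Choose recursively unit vectors $f_{\alpha,j}\in SN_{\lambda_j}$ which are orthogonal to $f$ and to $A_\mu^*A_\mu f$ for all earlier vectors $f$ and all $\mu\in\Lambda'$. This is possible because there are fewer than $\aleph$ conditions at each stage. Put $Xy=\sum_{\alpha,j}y_\alpha f_{\alpha,j}$, so that $\|X\|=\sqrt m$. For $\mu\in\Lambda'$ the vectors $A_\mu f_{\alpha,j}$ are mutually orthogonal, whence
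$$\|A_\mu Xy\|^2=\sum_\alpha|y_\alpha|^2\sum_j\|A_\mu f_{\alpha,j}\|^2\ge\frac{c^2}{4}\|y\|^2 .$$
Thus $\|A_\lambda Xy\|\ge\frac c4\|y\|$ for all $\lambda\in\Lambda$. Taking adjoints gives \eqref{onto}.

\emph{Step 3.} Define $\Gamma\colon E\to Y\oplus Y$ by $\Gamma x=(X^*Tx,X^*Sx)$. Then $X^*T_\lambda=L_\lambda\Gamma$, and $\Gamma N_\lambda=\ker L_\lambda$ on $\Lambda$ by \eqref{onto}. Using two different values of $\lambda$, we see that $\Gamma$ is surjective. So is $X^*$. Put $E'=\ker\Gamma$ and $F'=\ker X^*$. Right inverses of $\Gamma$ and $X^*$ identify $E$ with $E'\oplus(Y\oplus Y)$ and $F$ with $F'\oplus Y$, in such a way that
$$T_\lambda=\begin{pmatrix}T'_\lambda&B_\lambda\\0&L_\lambda\end{pmatrix}.$$
The pencil $T'_\lambda$ is surjective on $\Lambda$. Indeed, let $f\in F'$ and $T_\lambda x=f$. Then $\Gamma x\in\ker L_\lambda$, so $\Gamma x=\Gamma n$ for some $n\in N_\lambda$. Now $x-n\in E'$ is mapped to $f$. Also $\dim\ker T'_\lambda\le\aleph$.

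Lemma \ref{dyn} gives $M'$ on which $T'_\lambda\oplus L_\lambda$ is a bijection onto $F'\oplus Y$ for all $\lambda\in\Lambda$. By compactness, for small $t>0$ the same is true of
$$\begin{pmatrix}T'_\lambda&tB_\lambda\\0&L_\lambda\end{pmatrix}
=\begin{pmatrix}t&0\\0&I\end{pmatrix}T_\lambda\begin{pmatrix}t^{-1}&0\\0&I\end{pmatrix}.$$
Take $M=\operatorname{diag}(t^{-1},I)M'$. \qed

\section{Global perturbation analysis of the M-P inverse}

We first remove the surjectivity assumption by restricting to the span of the kernels, as in Apostol's triangular representation \cite{Ap}. From now on we take $C(\Lambda,\kappa)\ge1$. For the closed unit disc, Lemma \ref{LQ} allows us to take
\begin{equation}\label{disc}
C(\Lambda,\kappa)=\sqrt e\,(1+\kappa^2)e^{\kappa^2/2}.
\end{equation}

\begin{lemma}\label{red}
Let $T,S\in B(E,F)$. Suppose that $R(T_\lambda)$ is closed and $\|T_\lambda^\dag S\|\le\kappa$ on a continuum $\Lambda\ni0$. Then there is $M$ with $E=M\dotplus N_\lambda$ for all $\lambda\in\Lambda$. If $\Lambda$ is full, $M$ can be chosen so that the projections onto $N_\lambda$ along $M$ have norm at most $C(\Lambda,\kappa)$.
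\end{lemma}
\pf Let $E_0$ be the closed span of the spaces $N_\lambda$, $\lambda\in\Lambda$, and let $F_0=\overline{SE_0}$. Since $TN_\lambda\subset SN_\lambda$, the pencil maps $E_0$ into $F_0$. Fix $\mu\in\Lambda$. The space $T_\mu E_0$ is closed, because $R(T_\mu)$ is closed and $E_0\supset N_\mu$. It contains $T_\mu N_\lambda=SN_\lambda$ for all $\lambda\in\Lambda\setminus\{\mu\}$. As $\mu$ is not isolated in $\Lambda$, \eqref{gap} shows that these $N_\lambda$ already span $E_0$. Hence $T_\mu E_0=F_0$.

The restricted pencil is thus surjective on $\Lambda$. Its kernels are the $N_\lambda$, and its Moore--Penrose inverses are $T_\lambda^\dag|_{F_0}$. Propositions \ref{full} and \ref{any} give a common complement $M_0$ in $E_0$. Take $M=M_0\oplus E_0^\perp$. \qed

For $T\in C(H,K)$ and $\delta T\in B(D_T,K)$, we now write $T_\lambda=T+\lambda\delta T$, with domain $D(T)$. When $R(T_\lambda)$ is closed, $T_\lambda^\ddag$ denotes the Moore--Penrose inverse of $T_\lambda$ as an element of $B(D_T,K)$. The symbol $T_\lambda^\dag$ refers to the inner product of $H$.

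\begin{theorem}\label{main}
Let $T\in C(H,K)$ and $\delta T\in B(D_T,K)$. Let $\Lambda\ni0$ be a continuum such that $T_\lambda$ is closed for all $\lambda\in\Lambda$. Then the following statements are equivalent:
\begin{enumerate}
\item[$(1)$] $R(T_\lambda)$ is closed for all $\lambda\in\Lambda$, and $\sup_\Lambda\|T_\lambda^\dag\|<\infty$;
\item[$(2)$] $T$ has a generalized inverse $T^+$ such that, for all $\lambda\in\Lambda$,
$$I+\lambda\delta TT^+\ \text{is invertible}\quad\text{and}\quad R(T_\lambda)\cap\ker T^+=\{0\}.$$
\end{enumerate}
In this case $G(\lambda)=T^+(I+\lambda\delta TT^+)^{-1}$ is a generalized inverse of $T_\lambda$. With $Q_\lambda=T_\lambda G(\lambda)$, we have for $\lambda,\mu\in\Lambda$
\begin{gather}
G(\lambda)-G(\mu)=(\mu-\lambda)G(\lambda)\,\delta T\,G(\mu),\label{res}\\
T_\lambda^\dag=P_{(\ker T_\lambda)^\perp}\,G(\lambda)\,Q_\lambda(Q_\lambda+Q_\lambda^*-I)^{-1}.\label{mp}
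\end{gather}
\end{theorem}
\pf $(2)\Rightarrow(1)$. Apply Lemma \ref{std} with $E=D_T$. It shows that $R(T_\lambda)=R(Q_\lambda)$ is closed and that $G(\lambda)$ is a generalized inverse of $T_\lambda$. Therefore $T_\lambda^\dag=P_{(\ker T_\lambda)^\perp}G(\lambda)P_{R(T_\lambda)}$, and $\|T_\lambda^\dag\|\le\|G(\lambda)\|$ is bounded on $\Lambda$. The standard identity $P_{R(Q)}=Q(Q+Q^*-I)^{-1}$ for idempotents gives \eqref{mp}. Formula \eqref{res} follows from the definition of $G$.

$(1)\Rightarrow(2)$. For each $\lambda\in\Lambda$, the open mapping theorem gives $c$ with $\|x\|_T\le c(\|x\|+\|T_\lambda x\|)$ on $D(T)$. The same inequality holds with $2c$ for nearby parameters, so one $c$ serves for all of $\Lambda$. Thus
$$\|T_\lambda^\ddag y\|_T\le\|T_\lambda^\dag y\|_T\le c(\|T_\lambda^\dag\|+1)\|y\|,$$
and $T_\lambda^\ddag$ is uniformly bounded on $\Lambda$.

Apply Lemma \ref{red} to the pencil $T_\lambda\colon D_T\to K$ on $\Lambda$, and to its adjoint pencil on the conjugate of $\Lambda$. We get $M$ and $M_*$ with $D_T=M\dotplus\ker T_\lambda$ and $K=M_*\dotplus R(T_\lambda)^\perp$ for all $\lambda\in\Lambda$. Then $K=R(T_\lambda)\dotplus M_*^\perp$. Let $\Pi_\lambda$ project onto $\ker T_\lambda$ along $M$, and let $Q_\lambda$ project onto $R(T_\lambda)$ along $M_*^\perp$. The operator
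\begin{equation}\label{G}
G(\lambda)=(I-\Pi_\lambda)T_\lambda^\ddag Q_\lambda
\end{equation}
is the generalized inverse of $T_\lambda$ with range $M$ and kernel $M_*^\perp$. Since these two spaces do not depend on $\lambda$,
$$G(\lambda)T_\mu G(\mu)=G(\lambda),\qquad G(\lambda)T_\lambda G(\mu)=G(\mu).$$
Subtraction gives \eqref{res}. Put $T^+=G(0)$. By \eqref{res},
$$T^+-G(\lambda)=\lambda G(\lambda)\delta TT^+=\lambda T^+\delta TG(\lambda).$$
So $I-\lambda\delta TG(\lambda)$ is a two-sided inverse of $I+\lambda\delta TT^+$, and $G(\lambda)=T^+(I+\lambda\delta TT^+)^{-1}$. Finally, $R(T_\lambda)\cap\ker T^+=R(T_\lambda)\cap M_*^\perp=\{0\}$. \qed

\begin{theorem}\label{bounds}
In Theorem \ref{main}, assume that $(1)$ holds and that $\Lambda$ is full. Suppose that on $\Lambda$
$$\|T_\lambda^\ddag\delta T\|_{B(D_T)}\le\kappa_1,\qquad\|\delta TT_\lambda^\ddag\|_{B(K)}\le\kappa_2 .$$
Then $T^+$ can be chosen so that, for all $\lambda\in\Lambda$,
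\begin{gather*}
\|I-G(\lambda)T_\lambda\|_{B(D_T)}\le C_1,\qquad\|I-T_\lambda G(\lambda)\|\le C_2,\\
\|G(\lambda)\|_{B(K,D_T)}\le C_1C_2\|T_\lambda^\ddag\|_{B(K,D_T)},
\end{gather*}
where $C_i\ge1$ depends only on $\Lambda$ and $\kappa_i$. For the closed unit disc one can take
$$C_i=\sqrt e\,(1+\kappa_i^2)e^{\kappa_i^2/2},$$
and neither of the first two bounds holds in general with $C_i<e^{\kappa_i^2/2}$.
\end{theorem}
\pf In the preceding proof, choose $M$ and $M_*$ with the bounds of Lemma \ref{red}. Note that $I-G(\lambda)T_\lambda=\Pi_\lambda$, and that $(I-Q_\lambda)^*$ is the projection onto $R(T_\lambda)^\perp$ along $M_*$. This gives the first two bounds. The third follows from \eqref{G}, since $\|I-\Pi\|\le\max(1,\|\Pi\|)$ for an idempotent $\Pi$ on a Hilbert space. The constant for the disc is \eqref{disc}.

For the lower bound, let $\kappa>0$ and define on $\ell^2=\ell^2(\{0,1,\dots\})$
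$$(Tx)_n=x_{n+1},\qquad(Sx)_n=\frac{\kappa x_n}{\sqrt{n+1}} .$$
Let $a$ be the annihilation operator, $(ax)_n=\sqrt{n+1}\,x_{n+1}$, so that $aa^*-a^*a=I$ on finitely supported sequences. For such a sequence $y$, put $g_n=y_n/\sqrt{n+1}$. Then $S^*y=\kappa g$ and
$$\|(T+\lambda S)^*y\|^2=\|(a^*+\kappa\bar\lambda)g\|^2=\|(a+\kappa\lambda)g\|^2+\|g\|^2\ge\kappa^{-2}\|S^*y\|^2 .$$
Since $S$ is compact and $S^*$ is injective, $T+\lambda S$ is surjective for all $\lambda$. By Lemma \ref{douglas}, $\|(T+\lambda S)^\dag S\|\le\kappa$. The kernel is spanned by $k_\lambda=((-\kappa\lambda)^n/\sqrt{n!})_n$, and $\|k_\lambda\|=e^{\kappa^2|\lambda|^2/2}$.

A common complement on the closed disc has the form $\{f\}^\perp$ with $\|f\|=1$, where the holomorphic function $h(\lambda)=(k_\lambda,f)$ has no zero for $|\lambda|\le1$. Since $|h(0)|\le1$, the minimum principle gives a point with $|\lambda|=1$ and $|h(\lambda)|\le1$. At this point
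$$\|\Pi_\lambda\|=\|k_\lambda\|/|h(\lambda)|\ge e^{\kappa^2/2}.$$
To place the example in the setting of the theorem, replace $(T,S)$ by $(T/2,S/2)$. Give $H=\ell^2$ the norm $(\|x\|^2-\|Tx\|^2)^{1/2}$ for the new $T$, so that $D_T$ is $\ell^2$ with its usual norm. For any $T^+$ as in (2), $R(T^+)$ is a common complement. This proves the assertion about $C_1$. The adjoint pencil proves the one about $C_2$. \qed

\begin{rem}\label{banach}\rm
Hilbert space is essential. Tarbard \cite{Ta} constructed a Banach space $X$ whose Calkin algebra is the convolution algebra $\ell^1(\{0,1,\dots\})$. After complexification, this gives a unital homomorphism $\pi$ from $B(X)$ into the disc algebra and an operator $V$ with $\pi(V)=z$. Define $T,S\colon X\oplus X\to X$ by
$$T(x,u)=x,\qquad S(x,u)=Vx+V^2u .$$
The pencil $T+\lambda S$ has the right inverse $y\mapsto(y-\lambda Vy,\lambda y)$ for all $\lambda\in\C$. Every generalized inverse of $T$ has the form $T^+y=(y,\Phi y)$, and then $\pi(ST^+)=z+z^2\pi(\Phi)$. By Cauchy's estimate this function has supremum norm at least $1$. Hence $ST^+$ has spectral radius at least $1$, and $I+\lambda ST^+$ fails to be invertible somewhere in the closed unit disc.
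\end{rem}

\begin{rem}\rm
Linear dependence on $\lambda$ is essential too. The row $(\lambda,\ \lambda^2-1)$ is always surjective. But every linear combination of its entries has a zero in the closed unit disc, so its kernels have no common complement there.
\end{rem}

\section{Applications to $T_\lambda x=b$ and to spectrum assignment}

We first consider the equations $T_\lambda x=b$, $\lambda\in\Lambda$. They can all be treated with a single $T^+$, by solving
$$(I+\lambda\delta TT^+)y=b,\qquad x(\lambda)=T^+y .$$

\begin{theorem}
Under the assumptions of Theorem \ref{bounds}, and with the $T^+$ chosen there, the following hold for all $b\in K$ and $\lambda\in\Lambda$.
\begin{enumerate}
\item[$(1)$] $\|T_\lambda x(\lambda)-b\|\le C_2\min_{z\in D(T)}\|T_\lambda z-b\|$.
\item[$(2)$] If $T_\lambda z=b$, then $T_\lambda x(\lambda)=b$ and $\|x(\lambda)\|_T\le C_1\|z\|_T$.
\end{enumerate}
\end{theorem}
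\pf For every $z\in D(T)$ we have $b-T_\lambda x(\lambda)=(I-Q_\lambda)(b-T_\lambda z)$. If $T_\lambda z=b$, then $x(\lambda)=(I-\Pi_\lambda)z$. \qed

Next, let $T,S\in B(E,F)$; the case $E=D_T$ covers $T$--bounded perturbations. Let $d(T;S)$ be the supremum of all $r\ge0$ such that, on $|\lambda|\le r$, the range of $T+\lambda S$ is closed and $(T+\lambda S)^\dag$ is uniformly bounded. The following formula was proved in \cite{BM1} for $S=I$ and in \cite{BM2} for Fredholm $T$. We write $r(\cdot)$ for the spectral radius.

\begin{theorem}
If $R(T)$ is closed and $d(T;S)>0$, then
$$d(T;S)=\sup\{1/r(ST^+):\ T^+\ \text{is a generalized inverse of}\ T\}.$$
\end{theorem}
\pf If $0<r<d(T;S)$, Theorem \ref{main} for the disc $|\lambda|\le r$ gives $T^+$ with $r(ST^+)<1/r$.

Conversely, let $T^+$ be any generalized inverse. By \eqref{gap}, $P_{N_\lambda}\to P_{N_0}$ as $\lambda\to0$. So $E=R(T^+)\dotplus N_\lambda$ for small $\lambda$. With $G(\lambda)=T^+(I+\lambda ST^+)^{-1}$ this gives $R(T_\lambda)=R(T_\lambda G(\lambda))$, and hence $T_\lambda G(\lambda)T_\lambda=T_\lambda$ by Lemma \ref{std}. By analytic continuation this identity holds for $|\lambda|<1/r(ST^+)$. There $R(T_\lambda)$ is closed and $\|T_\lambda^\dag\|\le\|G(\lambda)\|$. \qed

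Finally we consider the spectra of the operators $A+B\Phi$. For exactly controllable pairs, any nonempty compact spectrum can be assigned in infinite dimensions \cite{Tk}; see \cite{GRS} for further results under additional hypotheses on the pair. The next theorem only needs the obvious necessary condition.

\begin{theorem}
Let $A\in B(F)$ and $B\in B(Y,F)$. Let $\Omega\subset\C$ be a nonempty bounded open set with connected complement. There is $\Phi\in B(F,Y)$ with $\sigma(A+B\Phi)\subset\Omega$ if and only if the row $[A-z,\ B]$ is surjective for all $z\notin\Omega$.

If this holds and $\Omega$ is also connected, then $\Phi$ can be chosen so that $\|\Phi\|$ and $\sup_{z\notin\Omega}\|(A+B\Phi-z)^{-1}\|$ are bounded in terms of $\Omega$ and upper bounds for $\|A\|$, $\|B\|$ and $\sup_{z\notin\Omega}\|[A-z,\ B]^\dag\|$ alone.
\end{theorem}
\pf Necessity is clear. For sufficiency, fix $a\in\Omega$ and define on $E=F\oplus Y$
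$$T(x,u)=x,\qquad S(x,u)=(A-a)x+Bu .$$
For $\lambda=1/(a-z)$ we have $T_\lambda=\lambda[A-z,\ B]$. The set $\Lambda=\{0\}\cup\{1/(a-z):z\notin\Omega\}$ is a continuum on which $T_\lambda$ is surjective. Proposition \ref{any} gives $M$ with $\Lambda\subset\rho(M)$. Being a complement of $N_0=0\oplus Y$, the space $M$ is the graph of some $\Phi\in B(F,Y)$. Since $T_\lambda(x,\Phi x)=\lambda(A+B\Phi-z)x$, we get $\sigma(A+B\Phi)\subset\Omega$.

If $\Omega$ is connected, then $\Lambda$ is full. The norm of $T_\lambda^\dag=(a-z)[A-z,\ B]^\dag$ is bounded in terms of the stated data; for large $z$ use the Neumann series for $A-z$. So Proposition \ref{full} bounds $\|\Pi_\lambda\|$ in terms of these data. Now $\Pi_0(x,u)=(0,u-\Phi x)$, and $(A+B\Phi-z)^{-1}$ is the first component of $(I-\Pi_\lambda)[A-z,\ B]^\dag$. Both bounds follow. \qed

\section{Conclusion}

On Hilbert spaces, the conditions \eqref{stab} impose no restriction along a continuum of closed perturbations $T+\lambda\delta T$ beyond the boundedness of the Moore--Penrose inverse, provided that $T^+$ is suitably chosen. For full continua the choice can be made with bounds independent of the dimension, and for discs we have found their order of growth.

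Two quantitative points remain open. The constant $C(\Lambda,\kappa)$ is explicit only for discs. For continua that separate the plane we have proved the existence of $T^+$, but no bound independent of the dimension.

\end{document}
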